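\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\gb}{\bar{\gamma}}
\newcommand{\ta}{\tilde{a}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sub-Gaussian All-Time Concentration for TD(0)\\ with Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a sub-Gaussian concentration bound, valid for all $n\geq0$ simultaneously, for unprojected TD(0) with linear function approximation along one trajectory of a finite Markov chain. The stepsizes do not depend on the confidence level $\delta$. For harmonic stepsizes with a large enough coefficient, the squared error is $O((\log(1/\delta)+\log\log n)/n)$, which is optimal in both $n$ and $\delta$. We also obtain the optimal order for polynomial stepsizes, and a bound with dimension-free constants. Such tails are impossible for general stochastic approximation with multiplicative noise, and even for TD(0) with independent samples. The proof rests on a pathwise energy inequality, from which we also deduce that the iterates are bounded by a deterministic constant.
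\end{abstract}

\section{Introduction}\label{sec-intro}

TD(0) estimates the value function of a fixed policy from observed transitions \citep{TVR}. We study the algorithm in its plain form: the approximation is linear, the data come from a single trajectory, and there is no projection or discarding of samples. We seek a bound on the distance between the iterate $x_n$ and its limit $x^*$ that holds at all times with probability at least $1-\delta$.

\citet{CB} proved a bound of this kind for $n\geq n_0$ and left three matters open. Their bound contains a term that does not decay with $n$. Their failure probability contains the term $\PP(\|x_{n_0}-x^*\|>\epsilon)$, for which they have only a polynomial tail. They also note that the iterates are not known to be bounded by a constant. Later work on general stochastic approximation removed the non-decaying term. For TD(0), however, it gives tails heavier than Gaussian, unless the stepsize or the starting time depends on $\delta$. For general stochastic approximation this loss cannot be avoided \citep{CMZ,AMZ}.

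We show that online TD(0) suffers no such loss. Its iterates are bounded by a deterministic constant. For the stepsize $d_1/(n+1)$, with $d_1$ above the usual threshold for the central limit theorem, with probability at least $1-\delta$,
\[
\|x_n-x^*\|^2\leq K\,\frac{\log(1/\delta)+\log\log(n+3)}{n+1}\qquad\forall n\geq0,
\]
where $K$ depends on neither $n$ nor $\delta$. Theorem \ref{thm:main} covers every non-increasing, non-summable stepsize that tends to zero. Theorem \ref{thm:explicit} makes the dependence on the discount factor, the mixing time and the feature covariance explicit.

The reason is that consecutive transitions share a state. A single TD(0) update can enlarge the error, and independent sampling can repeat that update many times in a row. Along a trajectory, the term responsible for the expansion at time $n$ is offset by a dissipative term at time $n+1$. We express this through a norm that depends on the current state, in which the linear part of every update is non-expansive. Non-expansiveness alone would still allow the rewards to push the iterates slowly to infinity. We exclude this with a Lyapunov function built from the distances to all subspaces spanned by feature vectors.

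\subsection{Related Works}

Moment bounds for TD(0) with Markovian data are given by \citet{BRS} and \citet{SY}. High-probability bounds are given by \citet{Dalal} for independent samples, and by \citet{Samsonov} for averaged iterates with independent or subsampled data.

All-time bounds with stepsizes independent of $\delta$ are the closest to this paper. \citet{CBD} treat Markov noise when the iterates are bounded. \citet{CMZ} allow unbounded iterates with martingale noise. They obtain sub-Weibull tails and show that sub-Gaussian tails fail in general. \citet{Qian} obtain sub-Weibull tails with Markov noise, for a stepsize that yields a sub-polynomial rate. The strongest result of this type that we know is due to \citet[Theorems 2.1 and 2.2]{AMZ}. Suppose that the one-step map can be expansive, as it can for TD(0). For harmonic stepsizes, their bound on the squared error is then of order $\log^{\kappa}(1/\delta)\log(n/\delta)/n$, where $\kappa>0$ is proportional to the stepsize coefficient. For polynomial stepsizes it grows faster than every power of $\log(1/\delta)$. They also ask whether the logarithmic factors in $n$ can be improved. For TD(0), Corollary \ref{coro} is linear in $\log(1/\delta)$ in both cases and has the optimal logarithmic factor in $n$.

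Other works let the stepsize depend on $\delta$. \citet{Pham} and \citet{Chandak26} obtain all-time bounds for martingale noise in this way. \citet{LO} show in this way that the iterates of Markovian TD(0) are bounded with high probability, and derive rates for their average. The $\log\log n$ rate is known for strongly convex stochastic gradient descent and for additive noise \citep{CFW,Pham}.

Several ingredients of the proof have precedents. \citet{SW} and \citet{Li} bound the cumulative prediction loss of TD methods on arbitrary sequences by tracking the squared distance to a comparator. Our Lemma \ref{lemma:energy} is a one-step inequality in that spirit. Its counterpart in expectation is the Dirichlet form identity of \citet{Ollivier} and \citet{LiuO}. For $\gamma=0$, TD(0) is a sequence of relaxed projections onto finitely many hyperplanes, and the boundedness of such sequences goes back to \citet{ADW} and \citet{Meshulam}. We are not aware of an earlier version of Lemma \ref{lemma:bounded} for $\gamma>0$. Correcting the iterates or the Lyapunov function by a solution of the Poisson equation is standard \citep{BMP,CB,AMZ}, as is taking a union bound over epochs.

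\subsection{Outline and Notation}

Section \ref{sec:background} describes the algorithm and states the two pathwise lemmas. Section \ref{sec:main-result} presents the concentration bounds and discusses their sharpness. Section \ref{sec:proof} proves them, and Section \ref{sec:conc} lists some open questions. Appendix \ref{app:A} collects probabilistic tools, and Appendix \ref{app:B} contains the remaining proofs.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\ip{\cdot}{\cdot}$ for the Euclidean inner product. The letters $c,C$ denote positive absolute constants. The letter $K$ denotes a finite deterministic constant that may depend on the problem, the initial point, the stepsize sequence and the rate $\rho$ introduced below, but not on $n$ or $\delta$. All three may change from line to line.

\section{Background on TD(0)}\label{sec:background}

Let $\{Y_n\}$ be an irreducible aperiodic Markov chain on a finite set $\Scal$, with any initial law. It has transition probabilities $p(s'|s)$, transition matrix $P$ and stationary distribution $\pi$. Put $D=\mathrm{diag}(\pi)$ and $\Fcal_n=\sigma(Y_0,\dots,Y_n)$. Let $r:\Scal\to\RR$ be the reward and $\gamma\in(0,1)$ the discount factor, and write $\gb=1-\gamma$.

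The value of state $s$ is approximated by $\ip{\varphi(s)}{x}$, where $\varphi(s)^T$ is the $s$th row of a matrix $\Phi$ with $d$ linearly independent columns. With $\varphi_n=\varphi(Y_n)$ and a deterministic $x_0\in\RR^d$, the algorithm is
\begin{equation}\label{TD0}
x_{n+1}=x_n+a(n)\varphi_n\big(r(Y_n)+\ip{\gamma\varphi_{n+1}-\varphi_n}{x_n}\big).
\end{equation}
Define
\[
A=\Phi^TD(I-\gamma P)\Phi,\qquad \lambda=\lambda_{\min}(\Phi^TD\Phi)>0,\qquad \mu=\gb\lambda.
\]
Since $P$ is non-expansive in $L^2(\pi)$, we have $\ip{y}{Ay}\geq\mu\|y\|^2$. Hence the smallest real part $\rho_A$ of an eigenvalue of $A$ is at least $\mu$. The target of the algorithm is $x^*=A^{-1}\Phi^TDr$, the solution of the projected Bellman equation \citep{TVR}.

\subsection{Assumptions}

\begin{enumerate}
\item $\|\varphi(s)\|\leq1$ for all $s$, so that $\mu\leq\lambda\leq1$. This is only a normalization, because \eqref{TD0} is invariant under $(\varphi,x_n,a(n))\mapsto(\varphi/\kappa,\kappa x_n,\kappa^2a(n))$ for $\kappa>0$.
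\item The stepsizes are deterministic, positive and non-increasing, and $t_n\coloneqq\sum_{k<n}a(k)\to\infty$.
\end{enumerate}

\subsection{Formulation as a Stochastic Approximation Iteration}

The temporal difference at the solution, and its largest size, are
\[
\xi(s,s')=r(s)+\ip{\gamma\varphi(s')-\varphi(s)}{x^*},\qquad \sigma=\max_{p(s'|s)>0}|\xi(s,s')|.
\]
The definition of $x^*$ says that $\sum_{s,s'}\pi(s)p(s'|s)\xi(s,s')\varphi(s)=0$. With $\xi_n=\xi(Y_n,Y_{n+1})$, the error $\Delta_n=x_n-x^*$ satisfies
\begin{equation}\label{err}
\Delta_{n+1}=\Delta_n+a(n)\big(\xi_n+\ip{\gamma\varphi_{n+1}-\varphi_n}{\Delta_n}\big)\varphi_n.
\end{equation}
We discard the null set of paths that use a transition of probability zero. Then $|\xi_n|\leq\sigma$ always, and
\begin{equation}\label{crude}
\|\Delta_{n+1}\|\leq(1+2a(n))\|\Delta_n\|+a(n)\sigma.
\end{equation}

Whenever $a(n)\leq\gb/16$, put $\ta(n)=a(n)/(1-\gamma a(n))$ and define
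\begin{equation}\label{norm}
|y|_n^2=\frac{\|y\|^2-\gamma a(n)\ip{\varphi_n}{y}^2}{1-\gamma a(n)}
=\|y\|^2+\gamma\ta(n)\big(\|y\|^2-\ip{\varphi_n}{y}^2\big).
\end{equation}
This norm comes from an inner product $\ip{\cdot}{\cdot}_n$. The sequence $\ta(n)$ is non-increasing, and
\[
\|y\|^2\leq|y|_n^2\leq\tfrac{16}{15}\|y\|^2,\qquad a(n)\leq\ta(n)\leq\tfrac{16}{15}a(n).
\]

\begin{lemma}\label{lemma:energy}
Suppose that $a(n)\leq\gb/16$. Given any $y\in\RR^d$ and $\xi\in\RR$, let
\[
u=\ip{\varphi_n}{y},\qquad w=\ip{\gamma\varphi_{n+1}-\varphi_n}{y},\qquad y'=y+a(n)(\xi+w)\varphi_n.
\]
Then, on every path,
\begin{align}
|y'|_{n+1}^2&\leq|y|_n^2-\ta(n)\big(\gb u^2+\tfrac12w^2\big)+2\ta(n)\xi u+3a(n)^2\xi^2,\label{E1}\\
|y'|_{n+1}^2&\leq|y|_n^2-\tfrac12a(n)\big(\gb u^2+w^2\big)+3a(n)\xi^2/\gb.\label{E2}
\end{align}
\end{lemma}

Inequality \eqref{E2} already gives $\|\Delta_n\|^2=O(1+t_n)$ on every path, whereas \eqref{crude} allows exponential growth in $t_n$. The next lemma removes the growth altogether. Let $\Tcal$ be the finite family of subspaces spanned by subsets of $\{\varphi(s):s\in\Scal\}$, including $\{0\}$, and let
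\[
\eta=\min\{\mathrm{dist}(\varphi(s),T):\ T\in\Tcal,\ s\in\Scal,\ \varphi(s)\notin T\}\in(0,1].
\]

\begin{lemma}\label{lemma:bounded}
If $a(n_0)\leq\gb/16$, then on every path
\[
\sup_{n\geq n_0}\|\Delta_n\|^2\leq2\|\Delta_{n_0}\|^2+\sigma^2\Big(\frac{8}{\gb\eta}\Big)^{2d}.
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:B}.

\section{Main Result}\label{sec:main-result}

Let $\Gamma(n,k)=\prod_{j=k}^{n-1}(I-a(j)A)$, with $\Gamma(n,n)=I$. Call $\rho>0$ \emph{admissible} if
\[
\sup_{0\leq k\leq n}e^{\rho(t_n-t_k)}\|\Gamma(n,k)\|<\infty.
\]
If $a(n)\to0$, every $\rho\in(0,\rho_A)$ is admissible. Indeed, for $\rho<\rho'<\rho_A$, Lyapunov's theorem gives an inner product with $\ip{y}{Ay}_*\geq\rho'\|y\|_*^2$, and then $\|I-aA\|_*\leq e^{-\rho a}$ for all small $a>0$. The bounds are stated in terms of
\[
v_n=\sum_{k<n}a(k)^2e^{-2\rho(t_n-t_{k+1})},\qquad L_n=\log\frac{2+\mu t_n}{\delta}.
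\]

\begin{theorem}\label{thm:main}
Suppose that $a(n)\to0$ and that $\rho$ is admissible. There is a constant $K$ with the following properties.
\begin{enumerate}[(a)]
\item $\sup_n\|x_n-x^*\|\leq K$ almost surely.
\item For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|x_n-x^*\|\leq\|\Gamma(n,0)(x_0-x^*)\|+K\sqrt{v_nL_n}\qquad\forall n\geq0.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{coro}
Let $a(n)=d_1(n+1)^{-d_2}$ with $d_1>0$. In each case below there is a constant $K$ such that, for every $\delta\in(0,1)$, the bound holds for all $n\geq0$ with probability at least $1-\delta$.
\begin{enumerate}[(a)]
\item If $d_2=1$ and $2d_1\rho_A>1$, then
$\displaystyle\|x_n-x^*\|^2\leq K\,\frac{\log(1/\delta)+\log\log(n+3)}{n+1}$.
\item If $0<d_2<1$, then
$\displaystyle\|x_n-x^*\|^2\leq K\,\frac{\log(1/\delta)+\log(n+2)}{(n+1)^{d_2}}$.
\end{enumerate}
\end{corollary}

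The constant $K$ inherits the factor $(8/(\gb\eta))^{d}$ from Lemma \ref{lemma:bounded}. Our second theorem does not use that lemma, and involves neither $\eta$ nor $d$ nor $|\Scal|$. Let $\tau\geq1$ be an integer such that
\begin{equation}\label{tau}
\max_{s}\|P^\tau(s,\cdot)-\pi\|_{TV}\leq\lambda/4.
\end{equation}
One can take $\tau=\lceil\log_2(4/\lambda)\rceil t_{\rm mix}$, where $t_{\rm mix}\geq 1$ is the usual mixing time \citep[Chapter 4]{LP}.

\begin{theorem}\label{thm:explicit}
There are absolute constants $c,C>0$ for which the following holds. Let $a(n)=d_1(n+1)^{-d_2}$ with $d_1>0$ and $0\leq d_2\leq1$, and let $n_0\geq0$ satisfy
\begin{equation}\label{n0}
a(n_0)\leq\min\Big\{\frac{1-\gamma}{16},\frac1{2\tau}\Big\},\qquad \mu(n_0+1)a(n_0)\geq Cd_2.
\end{equation}
Then for every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $n\geq n_0$,
\[
\|x_n-x^*\|^2\leq C\exp\Big(-c\sum_{k=n_0}^{n-1}\min\Big\{\mu a(k),\frac{\lambda}{\tau L_n}\Big\}\Big)\|x_{n_0}-x^*\|^2+C\theta_n\frac{\sigma^2\tau}{\mu}\,a(n)L_n.
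\]
Here $\theta_n=\min\{(1-d_2)^{-1},\ \log(3+\tau L_n/\lambda)\}$, with $1/0=\infty$.
\end{theorem}

\begin{remark}
\citet{CB} work in a setting where $\|I-A\|\leq\alpha<1$, $a(n)<1$ and $d_1/(n+1)\leq a(n)\leq d_3(n+1)^{-d_2}$. There $\rho=1-\alpha$ is admissible, and the first term in Theorem \ref{thm:main}(b) is at most $e^{-(1-\alpha)t_n}\|x_0-x^*\|$. So the initial condition is forgotten at their rate. Their non-decaying term is replaced by $K\sqrt{v_nL_n}$, the term $\PP(\|x_{n_0}-x^*\|>\epsilon)$ disappears, and the bound starts at time $0$.
\end{remark}

\begin{remark}
The time $n_0$ in Theorem \ref{thm:explicit} does not depend on $\delta$. One may simply start the algorithm at index $n_0$. Otherwise $\|x_{n_0}-x^*\|$ has a deterministic bound. For example, if $a(0)\leq\gb/16$, then \eqref{E2} gives $\|\Delta_{n_0}\|^2\leq2\|\Delta_0\|^2+3\sigma^2t_{n_0}/\gb$. For a constant stepsize ($d_2=0$), the second condition in \eqref{n0} is void and $\theta_n=1$. For $d_2=1$, Theorem \ref{thm:explicit} needs $\mu d_1\geq C$ and loses the factor $\theta_n$, which is doubly logarithmic in $1/\delta$. Corollary \ref{coro} has neither drawback.
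\end{remark}

The next result shows that Corollary \ref{coro} has the optimal order, and that it depends on sampling along a trajectory. Part (b) uses the same mechanism as the impossibility result of \citet{CMZ}, namely the repetition of an expansive update.

\begin{proposition}\label{prop}
Fix $\gamma\in(0,1)$. Let $\Scal=\{1,2\}$, $p(\cdot|\cdot)\equiv1/2$, $Y_0\sim\pi$ and $d=1$, and let the stepsize be as in either case of Corollary \ref{coro}.
\begin{enumerate}[(a)]
\item Let $\varphi\equiv1$, $r(1)=-r(2)=\sigma>0$ and $x_0=0$. Then
\[
\limsup_{n\to\infty}\frac{|x_n-x^*|^2}{a(n)\log t_n}\geq\frac{\sigma^2}{\mu}\quad\text{a.s.}
\]
None of the terms $\log\log(n+3)$, $\log(n+2)$ and $\log(1/\delta)$ in Corollary \ref{coro} can be replaced by one of smaller order.
\item Let $\varphi(1)=\gamma/2$, $\varphi(2)=1$, $r\equiv0$ and $x_0=1$. Replace the pairs $(Y_n,Y_{n+1})$ in \eqref{TD0} by independent pairs with the same stationary law. Then the conclusion of Corollary \ref{coro} fails. If $d_2<1$, no bound polynomial in $n$ and $\log(1/\delta)$ holds.
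\end{enumerate}
\end{proposition}

The corollary and the proposition are proved at the end of Appendix \ref{app:B}.

\section{Proof of the Main Result}\label{sec:proof}

We prove the two theorems in turn. The lemmas stated along the way are proved in Appendix \ref{app:B}. Both proofs divide time into epochs $j=0,1,\dots$ and allow failure probability $e^{-q_j}$ in epoch $j$, where
\[
q_j=\log\frac{(j+2)^2}{\delta}\geq\log4>1,\qquad\sum_{j\geq0}e^{-q_j}<\delta.
\]

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $n_0$ with $a(n_0)\leq\gb/16$. Part (a) follows from \eqref{crude} for $n\leq n_0$ and from Lemma \ref{lemma:bounded} for $n\geq n_0$.

For part (b), write \eqref{err} as $\Delta_{n+1}=(I-a(n)A)\Delta_n+a(n)f(\Delta_n,Y_n,Y_{n+1})$, where
\[
f(y,s,s')=\big(\xi(s,s')+\ip{\gamma\varphi(s')-\varphi(s)}{y}\big)\varphi(s)+Ay.
\]
For each $y$, this function has mean zero under $\pi(s)p(s'|s)$. Hence the series
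\[
U(y,s)=\sum_{k\geq0}\EE[f(y,Y_k,Y_{k+1})\mid Y_0=s]
\]
converges, is affine in $y$, and solves the Poisson equation
$U(y,s)=\sum_{s'}p(s'|s)\big(f(y,s,s')+U(y,s')\big)$. Therefore
\[
M_{n+1}=f(\Delta_n,Y_n,Y_{n+1})+U(\Delta_n,Y_{n+1})-U(\Delta_n,Y_n)
\]
is a martingale difference sequence. By part (a), $\|M_{n+1}\|\leq K$.

The corrected error $\hat\Delta_n=\Delta_n+a(n)U(\Delta_n,Y_n)$ satisfies
\begin{align*}
\hat\Delta_{n+1}&=(I-a(n)A)\hat\Delta_n+a(n)M_{n+1}+\vartheta_n,\\
\vartheta_n&=a(n)^2AU(\Delta_n,Y_n)+a(n+1)U(\Delta_{n+1},Y_{n+1})-a(n)U(\Delta_n,Y_{n+1}).
\end{align*}
Part (a) gives $\|\Delta_{n+1}-\Delta_n\|\leq Ka(n)$, and so $\|\vartheta_n\|\leq K(a(n)^2+a(n)-a(n+1))$. Define
\[
S_n=\sum_{k<n}a(k)\Gamma(n,k+1)M_{k+1},\qquad\chi(n,k)=e^{-\rho(t_n-t_{k+1})}.
\]
Iterating the recursion and using admissibility, we get for $n\geq1$
\begin{equation}\label{split}
\|\Delta_n-\Gamma(n,0)\Delta_0-S_n\|\leq KR_n,
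\end{equation}
where
\[
R_n=a(0)\chi(n,0)+a(n)+\sum_{k<n}\big(a(k)^2+a(k)-a(k+1)\big)\chi(n,k).
\]

\begin{lemma}\label{lemma:remainder}
For all $n\geq1$, $a(n)\leq Kv_n$ and $R_n\leq K\sqrt{v_n}$.
\end{lemma}

It remains to bound $S_n$. Consider a non-empty epoch $J_j=\{n\geq1:j\leq\mu t_n<j+1\}$, and let $m$ be its first element. We have $S_{n+1}=S_n-a(n)AS_n+a(n)M_{n+1}$, and $t_n-t_m\leq1/\mu$ on $J_j$. The discrete Gronwall inequality gives
\[
\max_{n\in J_j}\|S_n\|\leq e^{\|A\|/\mu}\Big(\|S_m\|+\max_{n\in J_j}\Big\|\sum_{k=m}^{n-1}a(k)M_{k+1}\Big\|\Big).
\]
Both terms on the right are sums of bounded martingale differences. The squared bounds on the increments add up to at most $Kv_m$ for the first term. For the second they add up to at most $Ka(m)/\mu\leq Kv_m$, by Lemma \ref{lemma:remainder}. Apply Theorem \ref{thm:tools}(a) to each term and use $q_j\geq\log4$. With probability at least $1-e^{-q_j}$,
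\[
\max_{n\in J_j}\|S_n\|\leq K\sqrt{v_mq_j},
\]
where $K$ does not depend on $j$. For $n\in J_j$ we have $v_m\leq e^{2\rho/\mu}v_n$ and $q_j\leq2L_n$. A union bound over $j$, together with \eqref{split} and Lemma \ref{lemma:remainder}, proves (b) for $n\geq1$. The case $n=0$ is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
We condition on $\Fcal_{n_0}$ throughout, and $\|\cdot\|_{L^q}$ refers to the conditional law. Divide time into blocks of length $\ell=2\tau$, and put
\[
n_i=n_0+i\ell,\qquad h_i=\ell a(n_i)\leq1,\qquad c_0=1/1536.
\]
Take $C\geq2/c_0$ in \eqref{n0}. Since $(n+1)a(n)$ is non-decreasing,
\begin{equation}\label{slow}
\frac{h_{i+1}}{h_i}\geq1-\frac{d_2\ell}{n_i+1}\geq1-\frac{c_0\mu h_i}{2}\geq\frac12.
\end{equation}
In particular,
\begin{equation}\label{inblock}
\frac{h_i}{2\ell}\leq a(k)\leq\frac{h_i}{\ell}\quad(n_i\leq k\leq n_{i+1}),\qquad\sum_{l<i}h_l\leq2t_{n_i}.
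\end{equation}

Fix a real number $q\geq1$, and define
\[
\beta_i=c_0\min\{\mu h_i,\lambda/q\},\qquad\Lambda=\sigma^2q/\mu.
\]
The following lemma is the main step. It gives a contraction in $L^q$ for every $q$, with no condition linking $q$ to the stepsize.

\begin{lemma}\label{lemma:block}
There are an absolute constant $C_0$ and bounded $\Fcal_{n_i}$-measurable random variables $Z_i\geq\frac12\|\Delta_{n_i}\|^2$, depending on $q$, such that $Z_0\leq3\|\Delta_{n_0}\|^2+C_0\Lambda\beta_0h_0$ and
\[
\EE[Z_{i+1}^q\mid\Fcal_{n_i}]^{1/q}\leq(1-\beta_i)Z_i+C_0\Lambda\beta_ih_i\qquad\forall i\geq0.
\]
\end{lemma}

Define $g_0=\beta_0h_0$ and $g_{i+1}=(1-\beta_i)g_i+\beta_ih_i$. By Minkowski's inequality and induction,
\begin{equation}\label{moment}
\|Z_i\|_{L^q}\leq3\exp\Big(-\sum_{l<i}\beta_l\Big)\|\Delta_{n_0}\|^2+C_0\Lambda g_i.
\end{equation}

\begin{lemma}\label{lemma:recursion}
For all $i\geq0$, $g_i\leq C\theta(q)h_i$, where $\theta(q)=\min\{(1-d_2)^{-1},\log(3+\tau q/\lambda)\}\geq1$.
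\end{lemma}

Now consider the epoch $I_j=\{i\geq0:j\leq\mu\sum_{l<i}h_l<j+1\}$, with first element $i_0$ and last element $i_1$, and take $q=q_j$. We have $\mu\sum_{l=i_0}^{i_1-1}h_l<1$. Hence $\sum_{l=i_0}^{i_1}\beta_l\leq2c_0\leq1$, and \eqref{slow} gives $h_{i_1}\geq(1-c_0/2)h_{i_0}\geq h_{i_0}/2$. Put
\[
X_i=Z_i+C_0\Lambda\sum_{l=i}^{i_1-1}\beta_lh_l,\qquad i\in I_j.
\]
By Lemma \ref{lemma:block} and the conditional Minkowski inequality, $\{X_i^q\}_{i\in I_j}$ is a non-negative supermartingale. By Theorem \ref{thm:tools}(b), with probability at least $1-e^{-q}$,
\[
\max_{i\in I_j}Z_i\leq e\|X_{i_0}\|_{L^q}\leq e\big(\|Z_{i_0}\|_{L^q}+C_0\Lambda h_{i_0}\big).
\]

Let $i\in I_j$ and $n_i\leq n<n_{i+1}$. Inequality \eqref{crude} gives $\|\Delta_n\|\leq e^2(\|\Delta_{n_i}\|+h_i\sigma)$, and we have $h_i^2\sigma^2\leq\Lambda h_i$. So on the event above, \eqref{moment} and Lemma \ref{lemma:recursion} yield
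\[
\|\Delta_n\|^2\leq C\exp\Big(-\sum_{l\leq i}\beta_l\Big)\|\Delta_{n_0}\|^2+C\theta(q)\frac{\sigma^2q}{\mu}h_i.
\]
By \eqref{inblock}, $h_i\leq4\tau a(n)$ and $j\leq2\mu t_n$. The latter gives $q\leq4L_n$, and hence $\theta(q)\leq C\theta_n$. Finally,
\[
\sum_{l\leq i}\beta_l\geq c_0\sum_{k=n_0}^{n-1}\min\Big\{\mu a(k),\frac{\lambda}{\ell q}\Big\}
\geq\frac{c_0}{8}\sum_{k=n_0}^{n-1}\min\Big\{\mu a(k),\frac{\lambda}{\tau L_n}\Big\}.
\]
A union bound over $j$ finishes the proof.
\end{proof}

\section{Conclusions}\label{sec:conc}

Along a single trajectory, TD(0) has bounded iterates and concentrates, to the order of $n$ and $\delta$, like a weighted average of bounded independent variables. Some questions remain. We do not know the best dependence on $d$ and $\eta$ in Lemma \ref{lemma:bounded}, and we have not shown that the dependence on $\lambda$ and $\tau$ in Theorem \ref{thm:explicit} is optimal. It would also be useful to have an analogue of the norm \eqref{norm} for TD learning with eligibility traces, where the update directions no longer come from a finite set.

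\appendix
\section{Appendix A: Martingale Inequalities}\label{app:A}

We use the following known results. Part (a) is Theorem 3.5 of \citet{Pinelis} for Euclidean space. Part (b) is Ville's inequality. Part (c) is Kolmogorov's law of the iterated logarithm \citep[Chapter 7]{Petrov}.

\begin{theorem}\label{thm:tools}
\begin{enumerate}[(a)]
\item Let $\{\zeta_k\}$ be martingale differences in $\RR^d$ with $\|\zeta_k\|\leq b_k$ for constants $b_k$, and let $\sum_kb_k^2\leq b^2$. Then $\PP(\sup_n\|\sum_{k\leq n}\zeta_k\|\geq x)\leq2e^{-x^2/(2b^2)}$ for all $x>0$.
\item A non-negative supermartingale $\{X_k\}_{k\geq0}$ satisfies $\PP(\sup_kX_k\geq x)\leq\EE[X_0]/x$ for all $x>0$.
\item Let $\{\zeta_k\}$ be independent centered real variables with $B_n=\sum_{k\leq n}\EE\zeta_k^2\to\infty$. Suppose that $|\zeta_n|\leq b_n$ for constants $b_n=o(\sqrt{B_n/\log\log B_n})$. Then $\limsup_n\sum_{k\leq n}\zeta_k/\sqrt{2B_n\log\log B_n}=1$ a.s.
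\end{enumerate}
\end{theorem}

We also need a one-step moment bound.

\begin{lemma}\label{lemma:onestep}
Let $z,b,b'\geq0$, $q\geq1$ and $0\leq\varepsilon\leq1/(2q)$ be constants. Let $\psi,\zeta,Z$ be random variables with $0\leq\psi\leq1$, $\EE\psi\geq\lambda_0\geq0$, $\EE\zeta=0$, $\zeta^2\leq bz$ and
\[
0\leq Z\leq(1-\varepsilon\psi)z+\zeta+b'.
\]
Then $\EE[Z^q]^{1/q}\leq(1-\varepsilon\lambda_0/4)z+3qb+b'$.
\end{lemma}

\begin{proof}
Put $W=z+qb$. The case $W=0$ is trivial. Otherwise let $x=qb/W$ and $y=\varepsilon\lambda_0z/(2W)$, which both lie in $[0,1]$. Since $z\leq W$,
\[
(Z-b')_+\leq W\exp\big((\zeta-\varepsilon\psi z)/W\big).
\]
Hoeffding's lemma gives $\EE e^{2q\zeta/W}\leq e^{2q^2bz/W^2}\leq e^{2qx}$. Since $e^{-t}\leq1-t/2$ on $[0,1]$, we also have $\EE e^{-2q\varepsilon\psi z/W}\leq1-2qy\leq e^{-2qy}$. By the Cauchy--Schwarz inequality,
\[
\EE[(Z-b')_+^q]^{1/q}\leq We^{x-y}\leq W(1+2x)(1-y/2)\leq W(1+2x-y/2).
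\]
The right side equals $z+3qb-\varepsilon\lambda_0z/4$. Minkowski's inequality now gives the claim.
\end{proof}

\section{Appendix B: Technical Proofs}\label{app:B}

\subsection{Proof of Lemma \ref{lemma:energy}}
\begin{proof}
Write $a=a(n)$ and $u'=\ip{\varphi_{n+1}}{y'}$. Using $\|\varphi_n\|\leq1$ and $2uw=(u+w)^2-u^2-w^2$,
\[
\|y'\|^2\leq\|y\|^2+2a\xi u+a\big((u+w)^2-u^2-w^2\big)+a^2(\xi+w)^2.
\]
Now $u+w=\gamma\ip{\varphi_{n+1}}{y}=\gamma u'+v$, where $|v|\leq a|\xi+w|$. By convexity of the square,
\[
(u+w)^2\leq\gamma u'^2+v^2/\gb\leq\gamma u'^2+\tfrac1{16}a(\xi+w)^2.
\]
Also $\frac{17}{16}a^2(\xi+w)^2\leq\frac{17}{8}a^2\xi^2+\frac12aw^2$, because $a\leq1/16$. Hence
\[
\|y'\|^2-\gamma au'^2\leq\|y\|^2-\gamma au^2-a\big(\gb u^2+\tfrac12w^2\big)+2a\xi u+\tfrac{17}8a^2\xi^2.
\]
Divide by $1-\gamma a\geq15/16$. The left side becomes $\|y'\|^2+\gamma\ta(n)(\|y'\|^2-u'^2)$. This is at least $|y'|_{n+1}^2$, since $\ta(n)\geq\ta(n+1)$ and $u'^2\leq\|y'\|^2$. This proves \eqref{E1}. Inequality \eqref{E2} follows from $2\xi u\leq\gb u^2/2+2\xi^2/\gb$ and $2\ta(n)/\gb+3a^2\leq3a/\gb$.
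\end{proof}

\subsection{Proof of Lemma \ref{lemma:bounded}}
\begin{proof}
Define $\kappa_j=\sigma^2\big[(1+60/(\gb\eta)^2)^j-1\big]$. Then $\kappa_0=0$ and
\begin{equation}\label{kappa}
\kappa_{j+1}-\kappa_j=\frac{60(\sigma^2+\kappa_j)}{\gb^2\eta^2}.
\end{equation}
For $n\geq n_0$ and $T\in\Tcal$, let
\[
V_n(T)=\min_{z\in T}|\Delta_n-z|_n^2,\qquad W_n=\max_{T\in\Tcal}\big(V_n(T)+\kappa_{\dim T}\big).
\]
We show that $W_n$ is non-increasing. This proves the lemma, because then
\[
\|\Delta_n\|^2\leq V_n(\{0\})\leq W_n\leq W_{n_0}\leq\tfrac{16}{15}\|\Delta_{n_0}\|^2+\kappa_d.
\]

Fix $n\geq n_0$ and $T\in\Tcal$. Write $a=a(n)$, $j=\dim T$ and $\epsilon=W_n-V_n(T)-\kappa_j\geq0$. It suffices to show that
\begin{equation}\label{goal}
V_{n+1}(T)\leq V_n(T)+\epsilon.
\end{equation}

\emph{Case 1: $\varphi_n\in T$.} Let $Q$ be the Euclidean projection onto $T^\perp$. For $v\in T$, \eqref{norm} gives $|Q\Delta_n+v|_n^2=\|Q\Delta_n\|^2/(1-\gamma a)+|v|_n^2$. Hence $V_n(T)=\|Q\Delta_n\|^2/(1-\gamma a)$. The update is parallel to $\varphi_n$, so $Q\Delta_{n+1}=Q\Delta_n$. Therefore
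\[
V_{n+1}(T)\leq|Q\Delta_n|_{n+1}^2\leq\frac{\|Q\Delta_n\|^2}{1-\gamma a(n+1)}\leq V_n(T).
\]

\emph{Case 2: $\varphi_n\notin T$.} Let $z$ be the projection of $\Delta_n$ onto $T$ with respect to $\ip{\cdot}{\cdot}_n$. Put $y=\Delta_n-z$ and $u=\ip{\varphi_n}{y}$, so that $V_n(T)=|y|_n^2$. We bound $z$ from above by comparing $T$ with $\{0\}$, and $u^2$ from below by comparing $T$ with a larger subspace. First, by Pythagoras' theorem,
\begin{equation}\label{zsmall}
\|z\|^2\leq|z|_n^2=V_n(\{0\})-V_n(T)\leq W_n-V_n(T)=\kappa_j+\epsilon.
\end{equation}

Next, let $T'=T+\RR\varphi_n\in\Tcal$, and let $\nu$ be the component of $\varphi_n$ that is $\ip{\cdot}{\cdot}_n$-orthogonal to $T$. Since $\varphi_n-\nu\in T$, we have $|\nu|_n\geq\|\nu\|\geq\eta$. Also
\[
\ip{y}{\nu}_n=\ip{y}{\varphi_n}_n=u\,\frac{1-\gamma a\|\varphi_n\|^2}{1-\gamma a},
\]
so $\ip{y}{\nu}_n^2\leq2u^2$. As $V_n(T')\leq W_n-\kappa_{j+1}$, we obtain
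\begin{equation}\label{ularge}
\kappa_{j+1}-\kappa_j-\epsilon\leq V_n(T)-V_n(T')=\frac{\ip{y}{\nu}_n^2}{|\nu|_n^2}\leq\frac{2u^2}{\eta^2}.
\end{equation}

By \eqref{err}, $\Delta_{n+1}-z$ is the vector $y'$ of Lemma \ref{lemma:energy} for this $y$ and for $\xi=\xi_n+\ip{\gamma\varphi_{n+1}-\varphi_n}{z}$. Here $\xi^2\leq(\sigma+2\|z\|)^2\leq5(\sigma^2+\|z\|^2)$, and $V_{n+1}(T)\leq|y'|_{n+1}^2$. Combining \eqref{E2}, \eqref{zsmall} and \eqref{ularge}, and then using \eqref{kappa},
\begin{align*}
V_{n+1}(T)-V_n(T)&\leq-\frac{a\gb\eta^2}{4}(\kappa_{j+1}-\kappa_j-\epsilon)+\frac{15a}{\gb}(\sigma^2+\kappa_j+\epsilon)\\
&=a\Big(\frac{\gb\eta^2}{4}+\frac{15}{\gb}\Big)\epsilon\leq\Big(\frac1{64}+\frac{15}{16}\Big)\epsilon\leq\epsilon.
\end{align*}
So \eqref{goal} holds in both cases.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:remainder}}
\begin{proof}
Write $\chi_k=\chi(n,k)$. This increases with $k$, and $\chi_{n-1}=1$. The first claim follows from
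\[
v_n\geq a(n)\sum_{k<n}a(k)\chi_k^2\geq a(n)\int_0^{t_n}e^{-2\rho(t_n-t)}dt\geq a(n)\frac{1-e^{-2\rho a(0)}}{2\rho}.
\]
For the second claim, note that for every $m<n$,
\[
\sum_{k\leq m}a(k)^2\chi_k\leq a(0)e^{\rho a(0)}\int_0^{t_{m+1}}e^{-\rho(t_n-t)}dt\leq K\chi_m.
\]
So the indices with $\chi_k\leq\sqrt{v_n}$ contribute at most $K\sqrt{v_n}$ to $\sum_{k<n}a(k)^2\chi_k$. The other indices contribute at most $\sum_{k<n}a(k)^2\chi_k^2/\sqrt{v_n}=\sqrt{v_n}$. Next, $\chi_k-\chi_{k-1}\leq\rho a(k)\chi_k$, so summation by parts gives
\[
\sum_{k<n}(a(k)-a(k+1))\chi_k\leq a(0)\chi_0+\rho\sum_{k<n}a(k)^2\chi_k.
\]
Finally, $a(0)\chi_0\leq\sqrt{v_n}$ and $a(n)\leq a(n-1)\chi_{n-1}\leq\sqrt{v_n}$.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:block}}
\begin{proof}
Fix $i$, and write $m=n_i$ and $h=h_i$. Sums over $k$ without limits run over $n_i\leq k<n_{i+1}$. Let
\[
V_i=|\Delta_{n_i}|_{n_i}^2,\quad u_k=\ip{\varphi_k}{\Delta_k},\quad w_k=\ip{\gamma\varphi_{k+1}-\varphi_k}{\Delta_k},\quad H=\sum_ka(k)(\gb u_k^2+w_k^2).
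\]
Put $\varepsilon=\min\{\gb h,1/q\}/96$, so that $\varepsilon\lambda/16=\beta_i$. We first bound the dissipation $H$ from below. We then derive two drift inequalities, one for $q\gb h>1$ and one for $q\gb h\leq1$.

\emph{Step 1: the dissipation.} By \eqref{err}, the Cauchy--Schwarz inequality and $\sum_ka(k)\leq h\leq1$,
\begin{equation}\label{omega}
\|\Delta_k-\Delta_m\|\leq\omega\coloneqq h\sigma+\sqrt H\qquad(n_i\leq k\leq n_{i+1}).
\end{equation}
Write $\Delta_m=\|\Delta_m\|\nu$ with $\nu$ an $\Fcal_m$-measurable unit vector, and let $\psi=\ell^{-1}\sum_k\ip{\varphi_k}{\nu}^2\in[0,1]$. For $k\geq m+\tau$, \eqref{tau} gives $\EE[\ip{\varphi_k}{\nu}^2\mid\Fcal_m]\geq3\lambda/4$. Half of the indices in the block are of this kind, so
\begin{equation}\label{psi}
\EE[\psi\mid\Fcal_m]\geq\lambda/4.
\end{equation}
By \eqref{inblock} and \eqref{omega},
\[
\tfrac12\gb h\psi\|\Delta_m\|^2\leq\gb\sum_ka(k)\ip{\varphi_k}{\Delta_m}^2\leq2H+2\omega^2\leq6H+4h^2\sigma^2.
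\]
Therefore
\begin{equation}\label{H}
H\geq\tfrac1{12}\gb h\psi\|\Delta_m\|^2-h^2\sigma^2.
\end{equation}

\emph{Step 2: a drift inequality with no martingale term.} Summing \eqref{E2} over the block and using \eqref{H},
\begin{equation}\label{driftB}
V_{i+1}\leq V_i-\tfrac12H+3h\sigma^2/\gb\leq(1-\varepsilon\psi)V_i+4h\sigma^2/\gb.
\end{equation}

\emph{Step 3: a drift inequality with a martingale term.} Let $N=\sum_k\ta(k)\xi_k\varphi_k$, and note that $\sum_k\ta(k)|\xi_k|\leq2h\sigma$. Summing \eqref{E1} over the block and using \eqref{omega},
\begin{equation}\label{preA}
V_{i+1}\leq V_i-\tfrac12H+2\ip{N}{\Delta_m}+4h\sigma\omega+3h^2\sigma^2.
\end{equation}
To center $N$, define
\[
G_i=\sum_{k=n_i}^\infty\ta(k)\,\EE[\xi_k\varphi_k\mid\Fcal_{n_i}].
\]
Since $\lambda\leq1$, \eqref{tau} implies $\max_s\|P^t(s,\cdot)-\pi\|_{TV}\leq2^{-\lfloor t/\tau\rfloor}$ \citep[Chapter 4]{LP}. The vector $\xi_k\varphi_k$ has norm at most $\sigma$ and stationary mean zero. So $\|\EE[\xi_k\varphi_k\mid\Fcal_{n_i}]\|\leq2\sigma2^{-\lfloor(k-n_i)/\tau\rfloor}$, and $\|G_i\|\leq4h_i\sigma$. It follows that $M=N+G_{i+1}-G_i$ satisfies $\|M\|\leq10h\sigma$. By the tower property, $\EE[M\mid\Fcal_m]=0$.

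Let $\widetilde V_i=V_i+2\ip{G_i}{\Delta_{n_i}}+32h_i^2\sigma^2$. Since $2|\ip{G_i}{\Delta_{n_i}}|\leq\frac12\|\Delta_{n_i}\|^2+32h_i^2\sigma^2$,
\begin{equation}\label{equiv}
\tfrac12\|\Delta_{n_i}\|^2\leq\widetilde V_i\leq2\|\Delta_{n_i}\|^2+64h_i^2\sigma^2.
\end{equation}
We have $h_{i+1}\leq h$ and $2\ip{G_{i+1}}{\Delta_{n_{i+1}}-\Delta_m}\leq8h\sigma\omega$. With $\zeta=2\ip{M}{\Delta_m}$, \eqref{preA} therefore gives
\[
\widetilde V_{i+1}\leq\widetilde V_i-\tfrac12H+\zeta+12h\sigma\omega+3h^2\sigma^2\leq\widetilde V_i-\tfrac14H+\zeta+159h^2\sigma^2.
\]
The last step uses $12h\sigma\sqrt H\leq H/4+144h^2\sigma^2$. By \eqref{H} and \eqref{equiv}, $H/4\geq\varepsilon\psi\widetilde V_i-h^2\sigma^2$. Hence
\begin{equation}\label{driftA}
\widetilde V_{i+1}\leq(1-\varepsilon\psi)\widetilde V_i+\zeta+160h^2\sigma^2,\qquad\EE[\zeta\mid\Fcal_m]=0,\qquad\zeta^2\leq800h^2\sigma^2\widetilde V_i.
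\end{equation}

\emph{Step 4: combining the two.} Define
\[
Z_i=\begin{cases}2V_i+64h_i^2\sigma^2,&\text{if }q\gb h_i>1,\\ \widetilde V_i,&\text{if }q\gb h_i\leq1.\end{cases}
\]
In both cases $\frac12\|\Delta_{n_i}\|^2\leq Z_i\leq2V_i+64h_i^2\sigma^2$ by \eqref{equiv}, and $Z_i$ is bounded by \eqref{crude}.

If $q\gb h>1$, then \eqref{driftB} gives
\[
Z_{i+1}\leq2V_{i+1}+64h^2\sigma^2\leq(1-\varepsilon\psi)Z_i+72h\sigma^2/\gb.
\]
If $q\gb h\leq1$, then also $q\gb h_{i+1}\leq1$, so \eqref{driftA} holds with $Z$ in place of $\widetilde V$. In either case, apply Lemma \ref{lemma:onestep} conditionally on $\Fcal_m$, with $\lambda_0=\lambda/4$ from \eqref{psi}. This gives
\[
\EE[Z_{i+1}^q\mid\Fcal_m]^{1/q}\leq(1-\beta_i)Z_i+2560\,\sigma^2h\min\{qh,1/\gb\}.
\]
Now $\Lambda\beta_ih_i=c_0\sigma^2h_i\min\{qh_i,1/\gb\}\geq c_0\sigma^2h_i^2$. So the recursion and the bound on $Z_0$ both hold with $C_0=2560/c_0$.
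\end{proof}

\subsection{Proof of Lemma \ref{lemma:recursion}}
\begin{proof}
Put $n_*=2\ell q/(c_0\lambda)$ and $\Theta=16\min\{(1-d_2)^{-1},1+\log(2n_*)\}$. Then $16\leq\Theta\leq C\theta(q)$. We show that $g_i\leq\Theta h_i$, which is clear for $i=0$. Let $i_*$ be the first index with $n_{i_*}+1\geq n_*$.

For $n\geq1$,
\[
t_n=d_1\sum_{k=1}^nk^{-d_2}\leq(n+1)a(n)\min\{(1-d_2)^{-1},1+\log n\}.
\]
If $1\leq i\leq i_*$, then $n_i+1\leq n_*+\ell\leq2n_*$. Using \eqref{inblock},
\[
g_i\leq2\sum_{l<i}\beta_lh_l\leq\frac{4c_0\lambda}{q}\,t_{n_i}\leq\frac{4c_0\lambda}{q}\cdot2n_*a(n_i)\cdot\frac{\Theta}{16}=\Theta h_i.
\]
If $i\geq i_*$, then $d_2\ell/(n_i+1)\leq c_0\lambda/(2q)$. Together with \eqref{slow}, this gives $h_{i+1}\geq(1-\beta_i/2)h_i$. So $g_i\leq\Theta h_i$ implies
\[
g_{i+1}\leq\Theta h_i(1-\beta_i+\beta_i/\Theta)\leq\Theta h_i(1-\beta_i/2)\leq\Theta h_{i+1}.\qedhere
\]
\end{proof}

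\subsection{Proof of Corollary \ref{coro}}
\begin{proof}
Choose $\rho\in(0,\rho_A)$, with $2d_1\rho>1$ in case (a). In both cases there is $\epsilon>0$ such that, for all large $n$,
\[
\log\frac{a(n)}{a(n+1)}\leq\frac{d_2}{n+1}\leq(2\rho-\epsilon)a(n).
\]
Since $v_{n+1}=e^{-2\rho a(n)}v_n+a(n)^2$, for such $n$ we get
\[
\frac{v_{n+1}}{a(n+1)}\leq e^{-\epsilon a(n)}\frac{v_n}{a(n)}+2a(n).
\]
Hence $v_n\leq Ka(n)$. For $n\geq1$, we also have $\|\Gamma(n,0)\Delta_0\|\leq Ke^{-\rho t_n}\leq K\sqrt{v_n}$. Theorem \ref{thm:main} now gives $\|\Delta_n\|^2\leq Ka(n)L_n$ for all $n\geq1$, and enlarging $K$ covers $n=0$. Finally, $\log(2+\mu t_n)$ is at most $K\log\log(n+3)$ in case (a) and at most $K\log(n+2)$ in case (b).
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
\begin{proof}
(a) Here $x^*=0$, $\lambda=1$ and $A=\rho_A=\mu=\gb$. The recursion is $x_{n+1}=(1-\mu a(n))x_n+a(n)r(Y_n)$, and the $r(Y_n)$ are independent and uniform on $\{\pm\sigma\}$. Fix $m$ with $\mu a(m)<1$, and let $\Pi_n=\prod_{k=m}^{n-1}(1-\mu a(k))$. Then
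\[
\frac{x_n}{\Pi_n}=x_m+\sum_{k=m}^{n-1}\frac{a(k)r(Y_k)}{\Pi_{k+1}}.
\]
Let $B_n$ be the variance of the sum. Since $2\mu a(k)\Pi_{k+1}^{-2}\geq\Pi_{k+1}^{-2}-\Pi_k^{-2}$,
\[
\frac{\sigma^2a(n)}{2\mu}(1-\Pi_n^2)\leq\Pi_n^2B_n\leq\sigma^2v_n\leq Ka(n),
\]
with $v_n$ as in the proof of Corollary \ref{coro}. Thus $\log B_n=(2\mu+o(1))t_n+\log a(n)$. This is of exact order $t_n$, because $2\mu d_1>1$ when $d_2=1$. So $\log\log B_n\sim\log t_n$. The last summand has size $O(\sqrt{a(n)B_n})$, and $a(n)\log t_n\to0$. Theorem \ref{thm:tools}(c) therefore applies, and with the lower bound on $\Pi_n^2B_n$ it gives the stated limit superior. As $\log t_n$ is of order $\log\log n$ for $d_2=1$ and of order $\log n$ for $d_2<1$, the terms in $n$ cannot be improved.

For the term in $\delta$, take $n\geq m$, $k=\lceil1/a(n)\rceil$ and $n'=n+k$. Since $k=O(n)$, the difference $t_{n'}-t_n$ is bounded below by some $\kappa>0$ independent of $n$. By symmetry and independence, with probability at least $2^{-k-1}$ we have $x_n\geq0$ and $r(Y_n)=\dots=r(Y_{n'-1})=\sigma$. On this event, $x_{n'}\geq(\sigma/\mu)(1-e^{-\mu\kappa})$. Take $\delta=2^{-k-2}$. Then $a(n')\log(1/\delta)$ stays bounded as $n\to\infty$, while $a(n')\log(n'+2)\to0$. A bound with $o(\log(1/\delta))$ in place of $\log(1/\delta)$ would therefore tend to zero at time $n'$, which is a contradiction.

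(b) Here $x^*=0$. The pair $(1,2)$ has probability $1/4$ and multiplies the iterate by $1+\gamma^2a(n)/4$. So with probability at least $4^{-n}$,
\[
x_n=\prod_{k<n}\big(1+\gamma^2a(k)/4\big)\geq e^{\kappa t_n},
\]
for some $\kappa>0$ independent of $n$. Any bound on $|x_n|$ that is valid for $\delta=4^{-n}/2$ must be at least $e^{\kappa t_n}$. If $d_2=1$, this tends to infinity, while the bound in Corollary \ref{coro}(a) stays bounded for this $\delta$. If $d_2<1$, then $t_n$ is of order $n^{1-d_2}$, so $e^{\kappa t_n}$ eventually exceeds every polynomial in $n$ and $\log(1/\delta)$.
\end{proof}

\end{document}
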